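# The Number of Convex Subproblems in Multiple Objective Planar Location with a Line Barrier

Claude

*Autonomous unpublished manuscript*

**Abstract**

Klamroth and Wiecek reduced the nonconvex Multiple Objective Median Problem with a line barrier to a list of convex subproblems. For $M$ existing facilities and $N$ passages, their list has on the order of $\binom{M+N-1}{N-1}$ members when all criteria use the same norm. We show that if the criteria use $K$ arbitrary norms, with $K$ fixed, then $O(M^{K+1}N^2)$ subproblems determine the nondominated set exactly. This order is optimal. For every number of criteria $Q\ge\max\{2,K\}$ there are instances, with specially constructed norms, for which every decomposition into convex problems has $\Omega(M^{K+1}N^2)$ members. For fixed $K$ the list can be generated in polynomial time, given a subroutine for systems of two distance inequalities. Such a subroutine is available for block norms.

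## 1 Introduction

A river or a highway that can be crossed at only a few points changes the distances in a location model and destroys the convexity of its objectives. Convexity returns once it has been decided which passage serves each customer on the far side. The effort of solving the model in this way depends on how many such decisions have to be examined. In this paper we determine that number, up to a constant factor, for every fixed number of norms.

Let the barrier be a line $L$ with $N\ge2$ passages. After an affine change of coordinates, $L$ is the $x$-axis and the passages are $P_n=(p_n,0)$ with $p_1<\dots<p_N$. The feasible region $F$ consists of the closed upper half-plane $F^1$ and the closed lower half-plane $F^2$. A point of $L$ is counted once for each side. The half-plane $F^i$ contains existing facilities $Ex^i_1,\dots,Ex^i_{M^i}$, and $M=M^1+M^2$.

There are $Q\ge2$ criteria and $K\le Q$ norms $\gamma_1,\dots,\gamma_K$. Criterion $q$ uses the norm $\gamma_{k(q)}$ and positive weights $w^i_{q,m}$. For $X\in F^i$ and $\{i,j\}=\{1,2\}$ it is given by

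$$
f_q(X)=\sum_{m=1}^{M^i}w^i_{q,m}\gamma_{k(q)}(X-Ex^i_m)+\sum_{m=1}^{M^j}w^j_{q,m}\min_{n}\big[\gamma_{k(q)}(X-P_n)+\gamma_{k(q)}(P_n-Ex^j_m)\big].\tag{1}
$$

The problem of minimizing $f=[f_1,\dots,f_Q]$ over $F$ is classified in [7] as $1/P/\mathcal B_L/d_{\mathcal B_L}/Q-\sum$. We write $\leqq$ for the componentwise order. A point $X$ is efficient if no $X'$ satisfies $f(X')\leqq f(X)$ and $f(X')\ne f(X)$. The efficient set is $\mathcal X_E$, the nondominated set is $\mathcal Y_E=f(\mathcal X_E)$, and the *upper image* is $\mathcal U=f(F)+\mathbb R^Q_{\ge}$.

Klamroth [6] reduced the single objective problem to convex subproblems by comparing adjacent passages. Klamroth and Wiecek [7, Theorem 3] proved that $\mathcal X_E$ is covered by the efficient sets of such subproblems, and that $\mathcal Y_E$ is the minimal part of the union of their nondominated sets. For two criteria with a common norm, they select on the order of $\binom{M+N-1}{N-1}$ subproblems. Applying their selection separately to $K$ norms gives the $K$-th power of this number. These bounds are polynomial only if $N$ or $M$ is fixed.

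Later work includes polynomial decompositions for a single block distance [4], algorithms for the rectilinear distance with a line barrier [2], and branch and bound methods for polyhedral barriers [5]. For the Euclidean norm, or any fixed collection of semialgebraic norms, a bound of order $M^2N^2$ follows from standard estimates for arrangements of algebraic curves [1]. We claim no novelty for that order in those cases. The constants in such estimates depend on the algebraic complexity of the norms. We know of no earlier bound that is polynomial in both $M$ and $N$ and holds uniformly over all norms, and of no earlier matching lower bound.

To compare all reductions, call a finite family of convex multiple objective programs a *convex decomposition* if the union of their upper images is $\mathcal U$. The programs may have any variables, convex feasible sets and convex objectives. If their level sets are compact, the condition says precisely that $\mathcal Y_E$ is the minimal part of the union of their nondominated sets. Our main result is that, for fixed $K$ and any $Q\ge\max\{2,K\}$, the smallest convex decomposition has

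$$\Theta(M^{K+1}N^2)$$

members in the worst case over all instances and norms. For two criteria this is $\Theta(M^2N^2)$ with a common norm and $\Theta(M^3N^2)$ with two norms.

Section 2 proves the upper bound by combining a geometric order property with Pajor's form of the Sauer–Shelah lemma [10, 3]. Section 3 gives the selection procedure. Section 4 contains the worst-case examples. They use the classical method of bounding a convex cover from below by points that cannot see each other (see [9], and the midpoint lemma of [8]). Section 5 concludes the paper, and one approximation argument is given in the Appendix.

## 2 General Results

Fix $\{i,j\}=\{1,2\}$. An *assignment* $\sigma$ for $F^i$ chooses a passage index $\sigma(k,m)$ for every norm $\gamma_k$ and every facility $Ex^j_m$. Let $f^i_\sigma$ be the vector function obtained from (1) by taking $n=\sigma(k(q),m)$ in place of each minimum. Its components are convex, and

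$$f(X)\leqq f^i_\sigma(X)\qquad(X\in F^i).\tag{2}$$

The subproblem $(P^i_\sigma)$ is the minimization of $f^i_\sigma$ over $F^i$. Its efficient and nondominated sets are denoted by $\mathcal X^i_{E,\sigma}$ and $\mathcal Y^i_{E,\sigma}$.

After reflecting the plane and the norms if necessary, we may assume that $F^i$ is the upper half-plane. We call $y$ the *height* of $X=(x,y)$.

Following [6, 7], we compare adjacent passages. A *test* is a triple $a=(k,m,n)$ with $1\le k\le K$, $1\le m\le M^j$ and $1\le n\le N-1$. We call $n$ its *gap* and put

$$\Delta_a(X)=\gamma_k(X-P_n)-\gamma_k(X-P_{n+1}),\qquad \tau_a=\gamma_k(P_{n+1}-Ex^j_m)-\gamma_k(P_n-Ex^j_m).$$

The test *holds* at $X$ if $\Delta_a(X)>\tau_a$, that is, if the route through $P_{n+1}$ is strictly shorter than the route through $P_n$. Let $T(X)$ be the set of tests that hold at $X$. Every set $T$ of tests defines an assignment

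$$\sigma_T(k,m)=1+|\{n:(k,m,n)\in T\}|.$$

**Lemma 1** *If $(k,m,n')$ holds at $X\in F^i$ and $n<n'$, then $(k,m,n)$ holds at $X$. Moreover, $f(X)=f^i_\sigma(X)$ for $\sigma=\sigma_{T(X)}$.*

**Proof:** The length of the route from $X$ to $Ex^j_m$ through $(p,0)$ is a convex function of $p$. Its values at $p_1,\dots,p_N$ therefore decrease strictly up to the first minimizing index and do not decrease afterwards. That index is $\sigma_{T(X)}(k,m)$. □

The next lemma links tests at different gaps. The two tests may belong to different norms, and no smoothness or strict convexity is required.

**Lemma 2** *Let the gap of the test $a$ be smaller than that of the test $b$. Let $X=(x,y)$ and $X'=(x',y')$ have positive heights. If $a$ holds and $b$ fails at $X$, while $a$ fails and $b$ holds at $X'$, then $y<y'$.*

**Proof:** Put $s_X(p)=(x-p)/y$. For a test $c=(k,m,n)$ let $h(s)=\gamma_k((s,1))$. Since $\gamma_k(X-P_n)=y\,h(s_X(p_n))$, we have

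$$\frac{\Delta_c(X)}{p_{n+1}-p_n}=\frac{h(s_X(p_n))-h(s_X(p_{n+1}))}{s_X(p_n)-s_X(p_{n+1})}.$$

The right-hand side is the slope of a chord of the convex function $h$, so it is nondecreasing in both endpoints of the chord.

Consider the affine function $\ell=s_X-s_{X'}$. As $\Delta_a(X)>\Delta_a(X')$, it is positive at one of the two passages of $a$. As $\Delta_b(X)<\Delta_b(X')$, it is negative at one of the two passages of $b$. No passage of $a$ lies to the right of a passage of $b$. Hence the slope $1/y'-1/y$ of $\ell$ is negative. □

For $a$ and $b$ as in Lemma 2, define

$$J(a,b)=\{y>0:\ \text{at some point of height in }(0,y],\ a\text{ fails and }b\text{ holds}\}.$$

This set is either empty or an interval that is unbounded above. We call a set $T$ of tests *admissible at height* $y>0$ if it obeys the following implications.

- **(A1)** If $a$ and $b$ have the same norm and the same gap, and $\tau_a\le\tau_b$, then $b\in T\Rightarrow a\in T$.
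- **(A2)** Let the gap of $a$ be smaller than that of $b$. If $y\notin J(a,b)$, then $b\in T\Rightarrow a\in T$. If $y\in J(a,b)$, then $a\in T\Rightarrow b\in T$.

Let $\mathcal T$ be the family of sets that are admissible at some height, and let $\Sigma^i=\{\sigma_T:T\in\mathcal T\}$.

For every point $X$ of positive height, $T(X)$ is admissible at the height of $X$. Indeed, (A1) and the first implication of (A2) follow from the definitions, and the second follows from Lemma 2.

A set $S$ of tests is *shattered* by $\mathcal T$ if each subset of $S$ equals $T\cap S$ for some $T\in\mathcal T$. Pajor's lemma [10] (see also [3]) states that every family of subsets of a finite set shatters at least as many sets as it has members. It is therefore enough to count the shattered sets.

**Lemma 3** *Let $S$ be shattered by $\mathcal T$.*

*(a) Tests in $S$ with the same gap have different norms.*

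*(b) All tests in $S$, with at most one exception, have the same gap.*

**Proof:** Part (a) follows from (A1).

For (b), suppose that $T$ and $T'$ are admissible at heights $y$ and $y'$, and that $a$ has a smaller gap than $b$. Then

$$T\cap\{a,b\}=\{a\}\ \text{ and }\ T'\cap\{a,b\}=\{b\}\quad\Longrightarrow\quad y<y',\tag{3}$$

because (A2) forces $y\notin J(a,b)$ and $y'\in J(a,b)$.

Assume that $S$ contains tests $a,b,c$ with strictly increasing gaps. Choose $T$ and $T'$ whose intersections with $\{a,b,c\}$ are $\{a,c\}$ and $\{b\}$. Applying (3) to $(a,b)$ and to $(b,c)$ gives both $y<y'$ and $y'<y$. So at most two gaps occur in $S$.

Assume next that $S$ contains two tests $a,a'$ at one gap and two tests $b,b'$ at a larger gap. Choose $T$ and $T'$ whose intersections with these four tests are $\{a,b'\}$ and $\{a',b\}$. Applying (3) to $(a,b)$ and to $(a',b')$ gives the same contradiction. □

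We can now state the decomposition theorem. It does not need the hull assumption made in [7].

**Theorem 1** *For arbitrary norms $\gamma_1,\dots,\gamma_K$ and $\{i,j\}=\{1,2\}$, the list $\Sigma^i$ is independent of the weights and satisfies*

$$|\Sigma^i|\le (N-1)(M^j+1)^K\big(1+KM^j(N-2)\big).\tag{4}$$

*If $K=1$, then also*

$$|\Sigma^i|\le 1+M^j(N-1)+\binom{M^j}{2}\binom{N-1}{2}.\tag{5}$$

*The lists have the following properties.*

*(i) For every $X\in F^i$ there is a $\sigma\in\Sigma^i$ with $f(X)=f^i_\sigma(X)$. The listed subproblems form a convex decomposition.*

*(ii) $\displaystyle\mathcal X_E\subseteq\bigcup_{i=1,2;\ \sigma\in\Sigma^i}\mathcal X^i_{E,\sigma}$.*

*(iii) $\displaystyle\mathcal Y_E=\min\bigcup_{i=1,2;\ \sigma\in\Sigma^i}\mathcal Y^i_{E,\sigma}$.*

**Proof:** By Lemma 3, every shattered set is obtained by choosing a gap, at most one facility for each norm at that gap, and at most one test at another gap. Pajor's lemma gives (4).

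Let $K=1$ and write tests as $(m,n)$. By Lemma 3, a shattered set has at most two elements, and the elements of a shattered pair have different gaps. For $n<n'$, Lemma 1 gives $J((m,n),(m,n'))=\emptyset$. Thus every $T\in\mathcal T$ satisfies

$$(m,n')\in T\ \Rightarrow\ (m,n)\in T.\tag{6}$$

Hence a shattered pair has the form $\{(m,n),(m',n')\}$ with $n<n'$ and $m\ne m'$. Some $T\in\mathcal T$ contains $(m',n')$ but not $(m,n)$. By (6) it contains $(m',n)$, and (A1) then gives $\tau_{(m',n)}<\tau_{(m,n)}$. This inequality cannot also hold with $m$ and $m'$ exchanged. Two facilities and two gaps therefore give at most one shattered pair. Adding the empty set and the singletons yields (5).

(i) For points of positive height, use Lemma 1 and the admissibility of $T(X)$. The statement extends to the boundary of $F^i$ because $\Sigma^i$ is finite and all the functions are continuous on $F^i$. Together with (2), this shows that $\mathcal U$ is the union of the upper images of the listed subproblems.

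(ii) We argue as in [7]. Let $X\in F^i$ be efficient and choose $\sigma$ as in (i). By (2), a point dominating $X$ in $(P^i_\sigma)$ would also dominate it in the original problem.

(iii) Let $\mathcal Y$ be the union in (iii). The argument for (ii) shows that $\mathcal Y_E\subseteq\mathcal Y$. The level sets of $f$ are compact on each side, so $\mathcal U=\mathcal Y_E+\mathbb R^Q_\ge$. By (2) we have $\mathcal Y\subseteq\mathcal U$, and hence $\min\mathcal Y=\mathcal Y_E$. □

Vandermonde's identity reads

$$\binom{M^j+N-1}{N-1}=\sum_{l\ge0}\binom{M^j}{l}\binom{N-1}{l}.$$

Thus (5) keeps only the first three terms of the count in [6, 7].

## 3 Methodology for selecting the subproblems

Once the intervals $J(a,b)$ are known, admissibility is a purely combinatorial condition. Let $t=KM^j(N-1)$ be the number of tests. We assume $t\ge1$, since otherwise $F^i$ has only one subproblem.

**Selection Procedure** (for the half-plane $F^i$):

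**Step 1** Compute the thresholds $\tau_a$ and the intervals $J(a,b)$, recording whether each interval contains its left endpoint.

**Step 2** The endpoints divide $(0,\infty)$ into points and open intervals. For each of these pieces, form the directed graph of the implications (A1) and (A2).

**Step 3** For each graph, start with all tests undecided and branch on an undecided test $a$. In one branch, include $a$ and every test reachable from it. In the other, exclude $a$ and every test from which it is reachable. When all tests are decided, record $\sigma_T$ for the set $T$ of included tests.

**Output:** The recorded assignments, without repetitions.

**Theorem 2** *The procedure returns $\Sigma^i$. Steps 2 and 3 take $O(t^4B)$ operations, where $B$ is the bound (4), or the bound (5) if $K=1$. For fixed $K$, rational data, and block norms given by the vertices of their unit balls, the whole procedure runs in polynomial time.*

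**Proof:** There are $O(t^2)$ pieces, and the implications are constant on each. In Step 3 the included tests remain closed under successors, and the excluded tests remain closed under predecessors. So neither branch on an undecided test creates a conflict. The leaves of the resulting binary tree are exactly the admissible sets for that piece, each occurring once. The proof of Theorem 1 gives $|\mathcal T|\le B$. Hence the tree has fewer than $2B$ nodes, and each costs $O(t^2)$ operations.

To find $J(a,b)$, one needs the infimum of $y$ subject to

$$y>0,\qquad\Delta_a(X)\le\tau_a,\qquad\Delta_b(X)>\tau_b,\tag{7}$$

and whether it is attained. For block norms, draw the lines in all fundamental directions through the at most four passages involved. They form polynomially many convex cells. On each cell, (7) is a linear system in two variables. □

For $l_p$ norms with fixed rational exponents, (7) is a real algebraic problem of fixed size. For a general norm we do not claim that (7) can be solved exactly. One may instead run the procedure for block norms $\tilde\gamma_k$ with $\gamma_k\le\tilde\gamma_k\le(1+\varepsilon)\gamma_k$. The resulting list obeys (4) and, if $K=1$, also (5), whatever the value of $\varepsilon$. By Theorem 1(i) for the block norms, it contains for every $X\in F^i$ an assignment with

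$$f(X)\leqq f^i_\sigma(X)\leqq(1+\varepsilon)f(X).$$

## 4 Worst-case examples

All norms in this section come from one family. Let $\mathcal H$ be the set of convex functions $h:\mathbb R\to\mathbb R$ with $h(s)=1+|s|$ for $|s|\ge2$. For $h\in\mathcal H$ put

$$\|(x,y)\|_h=|y|\,h(x/y)\quad(y\ne0),\qquad\|(x,0)\|_h=|x|.$$

Each $h\in\mathcal H$ is 1-Lipschitz and satisfies $h(s)\ge1+|s|$. Its supporting lines $\theta s+\beta$ therefore have $|\theta|\le1$ and $\beta\ge1$. It follows that $\|(x,y)\|_h$ is the supremum of $|\theta x+\beta y|$ over these lines. So it is a norm, and

$$\|(x,y)\|_h\ge|x|+|y|,\quad\text{with equality if }|x|\ge2|y|.\tag{8}$$

The family $\mathcal H$ is closed under convex combinations. Its basic member is the $C^1$ function $h_0$ with $h_0(s)=2+s^2/4$ for $|s|\le2$.

We first show that (5) is the exact maximum number of assignments needed for Theorem 1(i) with one norm.

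**Proposition 1** *For all $M^2\ge1$ and $N\ge2$ there is an instance with the single norm $\|\cdot\|_{h_0}$ in which $1+M^2(N-1)+\binom{M^2}2\binom{N-1}2$ assignments are each the unique optimal assignment at some point of $F^1$.*

**Proof:** Let $Ex^2_m=(e_m,-1)$ with $e_{m+1}-e_m>p_N-p_1$. Draw the line from each of these facilities through the midpoint of each gap. Lines from the same facility do not meet above $L$. For $m<m'$, the lines $(m,n)$ and $(m',n')$ meet above $L$ exactly when $n<n'$. For generic $e_m$, no three lines meet in one point above $L$. They therefore divide the open upper half-plane into the stated number of cells.

Choose a point in each cell. Multiply all first coordinates by a factor so small that every vector from a passage to a chosen point or to a facility satisfies $|x|<2|y|$. For $p\in[p_1,p_N]$, the length of a route through $(p,0)$ is then a quadratic function of $p$. This quadratic has its minimum where the straight segment between the endpoints meets $L$. The optimal passage is the one nearest to that point. Hence different cells give different, unique optimal assignments. □

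The rest of this section proves the lower bound for arbitrary convex decompositions.

**Theorem 3** *Let $Q\ge2$, $1\le K\le Q$ and $m,n\ge1$. There is an instance with $Q$ criteria, at most $K$ norms, at most $(K+1)m+8$ existing facilities and $146n+5$ passages, whose upper image is not a union of fewer than $(2n+1)^2(m+1)^{K+1}$ convex sets.*

From now on $m$ and $n$ are these parameters, and $i,j$ are grid indices. We construct a scalar function $G$ that will approximate the sum of the criteria. We begin with $(2n+1)^2$ points that witness its nonconvexity, and we multiply their number by $m+1$ in each of $K+1$ rounds.

**The passages.** Fix an irrational $\alpha\in(0,1/10)$. A small $\kappa>0$, and then a large $Y$, will be chosen in Lemma 4. Put

$$W=[-10n,10n]\times[Y-2n,Y+2n],\qquad Z_{ij}=(i,\;Y+j+\alpha i)\quad(i,j\in\mathbb Z,\ |i|,|j|\le n).$$

For $r\in\{1,-1,2\}$ let

$$s_r=\frac1{r+\alpha},\qquad u_r(x,y)=(r+\alpha)x-(y-Y).$$

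Then $u_r(Z_{ij})=ri-j$ and $x-s_ry=s_r(u_r-Y)$. On $W$ we have $|u_r|\le23n$. The set $\mathcal P$ of passage abscissas is the union of four clusters, in which $l$ ranges over the integers:

$$
\begin{aligned}
\mathcal P_r&=\{s_r((1+\kappa)l-Y):|l|\le24n\}\qquad(r=\pm1),\\
\mathcal P_2&=\{s_2(l+\tfrac12-Y):|l|\le24n\},\\
\mathcal P_0&=\{l+\tfrac12:-n-1\le l\le n\}.
\end{aligned}
$$

For large $Y$ the clusters have disjoint convex hulls, and $|\mathcal P|=146n+5$.

Up to a constant, the distance to a remote facility in $F^2$ will be approximated by a function

$$\psi_{h,\theta}(X)=\min_{p\in\mathcal P}\{\phi_p(X)+\theta p\},\qquad\phi_p(x,y)=y\,h\!\left(\frac{x-p}{y}\right).\tag{9}$$

Suppose that $h\in\mathcal H$ agrees with $h_0$ outside $(0,1/4)$. Let $Y$ be large, let $r\in\{1,-1,2\}$, and let $\theta$ be sufficiently close to $s_r/2$. For $X\in W$, the convex function $p\mapsto\phi_p(X)+\theta p$ has the unique real minimizer $x-2\theta y$, which lies inside the convex hull of $\mathcal P_r$. So the minimum in (9) is attained only in $\mathcal P_r$. For $p\in\mathcal P_r$ we have $(x-p)/y=s_r+O(n/Y)$, whose absolute value lies in $(1/4,2)$. Consequently

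$$\psi_{h,\theta}=\psi_{h_0,\theta}\quad\text{on }W.\tag{10}$$

Put $U_{\pm1}=(1+\kappa)\mathbb Z$ and $U_2=\mathbb Z+\frac12$. Completing the square gives, on $W$,

$$\psi_{h_0,s_r/2}(x,y)=\frac{s_r^2}{4y}\operatorname{dist}(u_r,U_r)^2+\frac{s_r}{2}\,x+\Big(2-\frac{s_r^2}4\Big)y.\tag{11}$$

**Good pairs.** For a continuous $G:W\to\mathbb R$ let $\underline G(y)=\min_{|x|\le10n}G(x,y)$. Let $S$ be a finite set of interior points of $W$ whose first coordinates are integers in $[-n,n]$. We call $(G,S)$ *good* if the following conditions hold.

- **(G1)** For any distinct $X=(x,y)$ and $X'=(x',y')$ in $S$, there is a $\lambda\in(0,1)$ with
$$\underline G\big((1-\lambda)y+\lambda y'\big)>(1-\lambda)G(X)+\lambda G(X').$$
- **(G2)** There is a $c>0$ such that every $(a,b)\in S$ has an open interval $I\ni b$ on which $G(a,\cdot)$ is $C^1$ and
$$G(x,y)\ge G(a,y)+c|x-a|\qquad(y\in I,\ |x|\le10n).$$

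Condition (G1) consists of finitely many strict inequalities. It survives small uniform changes of $G$, small displacements of the points, and the addition of any affine function of $y$. The inequality in (G2) survives, with $c/2$ in place of $c$, the addition of a function that is $(c/2)$-Lipschitz in $x$.

Define

$$D_\kappa=\sum_{r=\pm1}|s_r|\operatorname{dist}(u_r,(1+\kappa)\mathbb Z)^2,\qquad V(x)=\sum_{l=-n}^n|x-l|,\qquad G_0=\frac Yy\,D_\kappa+2\kappa V,$$

and let $S_0=\{Z_{ij}\}$.

**Lemma 4** *For sufficiently small $\kappa>0$ and then sufficiently large $Y$, the pair $(G_0,S_0)$ is good.*

**Proof:** We first consider $H_\kappa=D_\kappa+2\kappa V$. In the coordinates $(x,y-Y)$, neither $H_\kappa$ nor $W$ nor $S_0$ depends on $Y$.

The function $H_0$ is nonnegative and vanishes exactly where $u_1$ and $u_{-1}$ are integers. At such a point $x\in\frac12\mathbb Z$ and $y-Y\in\alpha x+\frac12\mathbb Z$. So $H_0$ has finitely many zeros in $W$. They include $S_0$, and they have distinct heights because $\alpha$ is irrational. Between the heights of any two points of $S_0$ there is thus a height at which $\underline{H_0}>0$. This proves (G1) for $H_0$. As $H_\kappa\to H_0$ uniformly on $W$, (G1) also holds for $H_\kappa$ when $\kappa$ is small.

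Let $Z_{ij}=(i,b)$ and $2n\kappa\le1/10$. On the square $|x-i|,|y-b|\le1/10$, the point of $(1+\kappa)\mathbb Z$ nearest to $u_r$ is $(1+\kappa)(ri-j)$ for $r=\pm1$. Hence $D_\kappa$ is a convex quadratic polynomial on this square, and

$$\partial_xD_\kappa(Z_{ij})=-2\kappa(i-j)+2\kappa(-i-j)=-4\kappa i.$$

The left and right derivatives of $V$ at $i$ are $2i-1$ and $2i+1$. Those of $H_\kappa(\cdot,b)$ are therefore $-2\kappa$ and $2\kappa$. By continuity and convexity,

$$H_\kappa(x,y)\ge H_\kappa(i,y)+\kappa|x-i|$$

for $|x-i|\le1/10$ and $y$ near $b$.

For $|x-i|\ge1/10$, the function $H_0(x,b)$ has a positive lower bound. So does $H_\kappa(x,y)-H_\kappa(i,y)$ when $\kappa$ is small and $y$ is near $b$. Since $W$ is bounded, (G2) follows for $H_\kappa$.

Now fix $\kappa$. The difference $G_0-H_\kappa=(Y/y-1)D_\kappa$ is smooth near $S_0$. Its maximum absolute value on $W$ and its Lipschitz constant in $x$ tend to zero as $Y\to\infty$. So $(G_0,S_0)$ is good for large $Y$. □

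We keep $\kappa$, $Y$ and $\mathcal P$ fixed from now on. The next lemma describes one round of the construction.

**Lemma 5** *Let $(G,S)$ be good, let $h\in\mathcal H$ be $C^1$, and let $\theta\in\mathbb R$. Suppose that at every $X\in S$ the minimum in (9) is attained by exactly two passages $p,p'$, and that $\partial_y(\phi_{p'}-\phi_p)(X)\neq0$. Then there are $\eta>0$, numbers $\theta_1,\dots,\theta_m$ arbitrarily close to $\theta$, and a set $S'$ with $|S'|=(m+1)|S|$, such that $(G',S')$ is good for*

$$G'=G+\eta\sum_{l=1}^m\psi_{h,\theta_l}.$$

**Proof:** The functions $\psi_{h,\theta'}$ with $|\theta'-\theta|\le1$ are uniformly bounded on $W$ and 1-Lipschitz in $x$. We can therefore fix $\eta>0$ such that, for all $\theta_l$ in this range, $G'$ has the following two properties. It satisfies the inequality in (G2) with $c/2$. It also satisfies the inequalities (G1) when the points of $S$ are moved within fixed small neighbourhoods.

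Put $\theta_l=\theta+l\varepsilon$ with $\varepsilon>0$ small. Consider $X=(a,b)\in S$, with its passages $p,p'$ and $\omega=\partial_y(\phi_{p'}-\phi_p)(X)$. Near $X$ and for small $\varepsilon$, only $p$ and $p'$ can attain the minimum in $\psi_{h,\theta_l}$. For fixed $t$ and $\varepsilon\to0$, differentiation gives

$$G'(a,b+\varepsilon t)=G(X)+\eta m\,\psi_{h,\theta}(X)+\varepsilon\,\Phi(t)+o(\varepsilon),\tag{12}$$

where $\Phi(t)$ is an affine function of $t$ plus

$$\eta\sum_{l=1}^m\min\{0,\ \omega t+l(p'-p)\}.$$

Since $\omega\neq0$ and $p\ne p'$, the function $\Phi$ is concave and has exactly $m+1$ linear pieces. Choose $t_0,\dots,t_m$, one in the interior of each piece. Replace $X$ by the points $(a,b+\varepsilon t_l)$, $0\le l\le m$. Doing this for every $X\in S$ defines $S'$.

For small $\varepsilon$, condition (G1) holds for new points coming from different old points, by the choice of $\eta$. For two points coming from the same $X$, we have $\underline{G'}(y)=G'(a,y)$ near $b$, and

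$$\Phi\big(\tfrac12(t_l+t_{l'})\big)>\tfrac12\big(\Phi(t_l)+\Phi(t_{l'})\big)\qquad(l\ne l').$$

By (12), condition (G1) holds with $\lambda=1/2$ for small $\varepsilon$.

Finally, the new heights lie in the old intervals $I$. At each new point the minimum in every $\psi_{h,\theta_l}$ is attained by a single passage, because the chosen values of $t$ avoid the breakpoints of $\Phi$. So $G'(a,\cdot)$ is $C^1$ near the new heights, and (G2) holds. □

The last lemma replaces the functions (9) by actual distances. Its proof is given in the Appendix. We let criterion $q$ use $\gamma_q$ if $q\le K$, and $\gamma_1$ otherwise.

**Lemma 6** *Let $h_1,\dots,h_K\in\mathcal H$ be $C^1$, with $h_1=h_0$ near $0$. Suppose that $G$ is the sum of a linear function, a positive multiple of $V$, and $M'$ positive multiples of functions $\psi_{h_k,\theta}$ with $|\theta|<1$. For every $\delta>0$ there are norms $\gamma_1,\dots,\gamma_K$ from the family $\mathcal H$, at most $M'+2$ existing facilities, and nonnegative weights, such that the resulting criteria $g_1,\dots,g_Q$ satisfy*

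$$\Big|\sum_{q}g_q(x,y)-G(x,y)-A(y)\Big|\le\delta\quad\text{on }W$$

*for some affine function $A$.*

**Proof of Theorem 3:** We start with $(G_0,S_0)$ and apply Lemma 5 in $K+1$ rounds.

In the first round take $h=h_0$ and $\theta=s_2/2$. At $Z_{ij}$ the value $u_2=2i-j$ lies midway between two points of $U_2$, so exactly two passages attain the minimum. By the calculation leading to (11), the two corresponding expressions in (9) differ by

$$\pm\frac{s_2^2}{2y}\big(u_2-(2i-j)\big).$$

The $y$-derivative of this difference at $Z_{ij}$ is nonzero, so Lemma 5 applies. We take the $\theta_l$ so close to $s_2/2$ that (10) holds for them.

Then, for $k=1,\dots,K$ in turn, let $S$ be the current point set. Choose a smooth function $\beta_k$ with compact support in $(0,1/4)$ such that

$$\beta_k\Big(\frac1{2b}\Big)=0,\qquad\beta_k'\Big(\frac1{2b}\Big)\ne0\qquad\text{for all }(a,b)\in S.$$

For small $\varepsilon_k>0$, the function $h_k=h_0+\varepsilon_k\beta_k$ belongs to $\mathcal H$ and is strictly convex on $[-2,2]$. With $h=h_k$ we have

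$$\phi_{a-1/2}(a,y)-\phi_{a+1/2}(a,y)=\varepsilon_k\,y\,\beta_k\Big(\frac1{2y}\Big).$$

This difference has a simple zero at $y=b$. The two adjacent passages $a\pm\frac12$ thus give equal values at $(a,b)$. The function $p\mapsto\phi_p(a,b)$ is convex, and strictly convex between them, so all other passages give larger values. Hence Lemma 5 applies with $h=h_k$ and $\theta=0$.

After these rounds we have a good pair $(G,S)$ with

$$|S|=(2n+1)^2(m+1)^{K+1}.$$

By (11), $G_0$ is a positive combination of $\psi_{h_0,s_1/2}$, $\psi_{h_0,s_{-1}/2}$ and $V$, plus a linear function. By (10), we may replace $h_0$ by $h_1$ in these two terms and in the terms of the first round. Lemma 6 therefore applies with $M'=(K+1)m+2$. For small $\delta$, the function $g=\sum_qg_q$ satisfies (G1) for $S$.

Add the four corners of $W$ as existing facilities, which gives at most $(K+1)m+8$ in all. Replace all zero weights, including those of the corners, by positive weights so small that (G1) remains valid. We keep the notation $g_q$ and $g$.

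Let $y_1=Y-2n$ and $y_2=Y+2n$. For $q=1,2$, let $C_q(X)$ be the sum of the distances from $X$ to the two corners of height $y_q$, measured as in criterion $q$. Barrier distances are at least norm distances, so (8) gives

$$C_q(x,y)\ge2\max\{|x|,10n\}+2|y-y_q|\qquad\text{on }F.\tag{13}$$

Equality holds at the points of $S$, since there $|x\pm10n|\ge9n\ge2|y-y_q|$. For a large $\Lambda$, define the final instance by

$$f_1=g_1+\Lambda C_1,\qquad f_2=g_2+\Lambda C_2,\qquad f_q=g_q\quad(q\ge3).$$

Take distinct $X,X'\in S$ and a number $\lambda$ given by (G1) for $g$. Let $y^*$ be the height of $(1-\lambda)X+\lambda X'$. We claim that, for all large $\Lambda$,

$$(1-\lambda)f(X)+\lambda f(X')\notin\mathcal U.\tag{14}$$

Otherwise there are arbitrarily large $\Lambda$ and points $Z_\Lambda\in F$ with $f(Z_\Lambda)\leqq(1-\lambda)f(X)+\lambda f(X')$. Since $g_1,g_2\ge0$, the first two components give

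$$C_q(Z_\Lambda)\le20n+2|y^*-y_q|+O(1/\Lambda)\qquad(q=1,2).$$

By (13), a subsequence of the $Z_\Lambda$ converges to a point $Z^*\in W$ of height $y^*$.

Also by (13), $C_1+C_2$ attains its global minimum at both $X$ and $X'$. Summing all $Q$ components therefore gives $g(Z_\Lambda)\le(1-\lambda)g(X)+\lambda g(X')$. In the limit,

$$\underline g(y^*)\le g(Z^*)\le(1-\lambda)g(X)+\lambda g(X'),$$

which contradicts (G1). This proves (14).

Choose one $\Lambda$ that works for all pairs. The points $f(X)$, $X\in S$, lie in $\mathcal U$. By (14) they are distinct, and no convex subset of $\mathcal U$ contains two of them. □

**Corollary 1** *Let $Q\ge2$, $1\le K\le Q$, $M\ge K+9$ and $N\ge151$. Consider all instances with $Q$ criteria and at most $K$ norms, $M$ existing facilities and $N$ passages. Let $\Gamma$ be the maximum, over these instances, of the size of a smallest convex decomposition. Then*

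$$\Big(\frac N{100}\Big)^2\Big(\frac{M-8}{K+1}\Big)^{K+1}\le\ \Gamma\ \le\ 2K(N-1)^2(M+1)^{K+1}.$$

**Proof:** The upper bound follows from Theorem 1. The upper image of a convex program is convex, so the lower bound follows from Theorem 3 with $m=\lfloor(M-8)/(K+1)\rfloor$ and $n=\lfloor(N-5)/146\rfloor$. □

## 5 Conclusions

For a fixed number $K$ of arbitrary norms, the Multiple Objective Median Problem with a line barrier needs $\Theta(M^{K+1}N^2)$ convex subproblems in the worst case. The passages contribute only a quadratic factor, and each additional norm contributes one factor $M$. Additional criteria that reuse a norm do not lengthen the list. The lower bound applies to every convex decomposition, whether or not it is based on assigning passages.

The norms in Theorem 3 depend on the size of the instance, and fixed semialgebraic norms allow order $M^2N^2$. It would be interesting to interpolate between these two situations in terms of the complexity of the unit balls. The dependence of the constants in Corollary 1 on $K$ is also left open. Our results concern the number and selection of the subproblems. Each listed subproblem must still be solved or approximated, for example by the methods used in [7] for two criteria.

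## 6 Appendix

**Proof of Lemma 6:** Let $\varepsilon\in(0,1)$ and let $R\ge n$ be large. Define

$$\hat h(s)=1+\frac1{2n+1}\sum_{l=-n}^n\Big|s+\frac lR\Big|,\qquad\tilde h_1=(1-\varepsilon)h_1+\varepsilon\hat h,\qquad\tilde h_k=h_k\quad(k\ge2).$$

All these functions lie in $\mathcal H$. Put $\gamma_k=\|\cdot\|_{\tilde h_k}$. All estimates below are uniform on $W$. The constants in $O(\varepsilon)$ do not depend on $R$, and $o(1)$ refers to $R\to\infty$ with $\varepsilon$ fixed. Weights that are not mentioned are zero.

*The terms $w\,\psi_{h_k,\theta}$.* Choose $s$ with $h_k'(s)=\theta$. Place a facility at $E=(-sR,-R)\in F^2$, with weight $w$ in criterion $k$. The function $\tilde h_k-h_k$ is uniformly $O(\varepsilon)$ and has Lipschitz constant at most $2\varepsilon$. For every passage $P=(p,0)$, with $\phi_p$ formed from $h_k$, we obtain

$$\gamma_k(X-P)=\phi_p(X)+O(\varepsilon),$$

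$$\gamma_k(P-E)=R\,\tilde h_k(s+p/R)=R\,\tilde h_k(s)+\theta p+O(\varepsilon)+o(1).$$

The barrier distance from $X$ to $E$ is therefore a constant plus $\psi_{h_k,\theta}(X)+O(\varepsilon)+o(1)$.

*The term $w\,V$.* Place a facility at $(0,R)\in F^1$, with weight $w(2n+1)/\varepsilon$ in criterion 1. Since $h_1(0)=2$ and $h_1'(0)=0$,

$$\gamma_1((x,y-R))=(2-\varepsilon)(R-y)+\frac{\varepsilon}{2n+1}\sum_{l=-n}^n\Big|x-l+\frac{ly}R\Big|+o(1).$$

The weighted distance is thus an affine function of $y$ plus $w\,V(x)+o(1)$.

*The linear term.* By (8), the distance from $X\in W$ to $(\mp20n,Y-2n)$ equals $\pm x+y$ plus a constant. One of these two facilities, with a suitable nonnegative weight, supplies the required coefficient of $x$. The coefficient of $y$ is absorbed in $A$.

The total error is $O(\varepsilon)+o(1)$. It is at most $\delta$ if we first choose $\varepsilon$ small and then $R$ large. □
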